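# Exact Online Tracking of Dense Time-varying Structural Equation Models: One More Contagion Than Changes per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifying a dense structural equation model (SEM) on $N$ nodes from one noise-free frame takes $N$ contagions. This paper shows that a changing network can need far fewer, even though its input never changes. Suppose that $s$ incoming edges of each node change per frame, at unknown positions, with generic weights, and with sources that are spread over the network. Then frames $0,\dots,T$ of $C<N$ contagions determine the whole trajectory, including the unknown initial network, if and only if $T(C-s)>N-C$. Thus $s+1$ contagions are necessary and sufficient, whatever the size and density of the network. When the number of changes varies, a parameter-free tracker misidentifies the incoming edges of a node in at most $(N+H)/C$ frames, where $H$ is the number of changes at that node. The factor $1/C$ is optimal. For networks with individually weak edges, a polynomial-time method attains the optimal acquisition time with $O(s\log(NT))$ contagions. Under small random changes, a gradient-type version tolerates noise and has a cumulative error bound with no path-length term.

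## I. Introduction

Directed networks are often observed only through their responses to external inputs, called contagions. The linear SEM is a standard description of such data, because it allows feedback and can determine the direction of an edge [1], [2]. Contagions are usually scarce, so it matters how many are needed. For noise-free data, the available guarantees require $C\ge N$ contagions in general, or $C\ge 2k+1$ when every in-degree is at most $k$; see [3] and [4, Props. 1 and 2]. The latter reference covers networks that switch over time. In both cases the requirement grows with the number of parents of a node.

Zaman, Lopez Ramos and Beferull-Lozano [5] analyze an online proximal gradient tracker for the dynamic SEM of [1]. They bound its dynamic regret by the path length of a sequence of regularized least-squares solutions, assuming strongly convex losses. The input matrix in this model is the same in every frame, and their experiments have $C<N$. If such a network is static and noise-free, all frames coincide and the Hessians have rank at most $C$. Without noise, therefore, strong convexity can only come from the motion of the network, which is also what the regret bound charges for. Each change creates new unknowns, but it also produces new equations. This leads to the question studied here: *at what rates of change does a network reveal itself exactly?*

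The idea that changes are informative has a long history. Modular response analysis reconstructs a fixed network from perturbations of known nodes [6], and backShift uses unknown shifts of the inputs [7]. Mechanism changes, and in particular sparse ones, help to orient acyclic causal graphs when a distribution is observed in each environment [8]–[10]. Here a frame consists of only $C$ vectors, the graph may be cyclic, and changes accumulate. Signals with sparse increments have also been studied when the measurement matrices are supplied externally [11], [12]. For freely chosen generic measurements, dimension counting is known to govern identifiability [13], [14], and we borrow the transversality method from that tradition. The difficulty in the SEM is that the measurement matrix is the output of the unknown network. It has $NC$ entries, but as few as $N$ new parameters may enter it per frame.

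This paper shows that these few parameters are enough to reach the counting limit. Theorem 1 gives a dynamic regret bound against the true network, with an optimal constant. Theorem 2 gives the exact threshold $T(C-s)>N-C$. Theorem 3 shows that $s+1$ contagions still suffice when nodes change only intermittently. Theorem 4 gives polynomial-time and noise-tolerant versions under further assumptions. To our knowledge, these are the first exact recovery guarantees for this model in which the required number of contagions depends on neither $N$ nor the degrees.

Sec. II states the model and the trackers. Sec. III contains the results and their proofs. Sec. IV gives examples, and Sec. V concludes.

## II. Model and Problem Formulation

There are $N$ nodes and $C$ contagions, with $1\le C<N$. The observations $Y^t\in\mathbb R^{N\times C}$ obey

$$Y^t=A^tY^t+BX+E^t,\qquad t=0,\dots,T. \tag{1}$$

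The input $X\in\mathbb R^{N\times C}$ is known. The adjacency matrices $A^t$, which have zero diagonal, and the matrix $B=\mathrm{diag}(b_1,\dots,b_N)$ are unknown. The entry $a_{kj}^t$ is the weight of the edge from the *source* $j$ into $k$. The noise $E^t$ is zero except in Sec. III-C.

Rows of matrices are written as column vectors, such as $x_i$, $y_i^t$ and $a_i^t$. The unit vectors are $\mathsf e_k$, and $\|\cdot\|$ is the Euclidean or spectral norm. Define

$$M^t=I-A^t,\quad G^t=(M^t)^{-1},\quad \Delta^t=A^t-A^{t-1},\quad D^t=Y^t-Y^{t-1}.$$

The $i$-th rows of $\Delta^t$ and $D^t$ are $\delta_i^t$ and $d_i^t$, and $S_i^t$ is the support of $\delta_i^t$. Subtracting consecutive instances of (1) gives

$$M^{t-1}D^t=\Delta^tY^t+E^t-E^{t-1}. \tag{2}$$

As in [5], the problem separates across nodes. Let $v_i^t$ be row $i$ of $A^t+B$, and let $Z_i^t$ be $Y^t$ with row $i$ replaced by $x_i$. Without noise, $y_i^t=(Z_i^t)^\top v_i^t$. A sequence $u=(u^0,\dots,u^T)$ in $\mathbb R^N$ is a *fit* for node $i$ if

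$$y_i^t=(Z_i^t)^\top u^t\quad\text{for all }t.$$

A sequence is *$s$-slow* if its $i$-th entry is constant and at most $s$ of its entries change per frame. The sizes of the changes are unrestricted.

The problem is to recover $v_i^t$ from $X$ and $Y^0,\dots,Y^t$, knowing neither $A^0$ nor the sets $S_k^t$.

### A. Shortest-path tracker

Measure the length of a trajectory by its number of changes. At frame $t$, choose a fit $u$ of frames $0,\dots,t$ that minimizes

$$\sum_{\tau=1}^t\|u^\tau-u^{\tau-1}\|_0, \tag{3}$$

and output $\hat v_i[t]=u^t$. Ties are broken arbitrarily. This tracker has no parameters, but it involves a combinatorial search.

### B. Thresholded gradient tracker

The second tracker locates the changes by thresholding correlations, as is done in sparse support recovery [15]. It fits their sizes by least squares and then takes a gradient step on the remaining residual. Here $\epsilon$ is a lower bound on the size of a change.

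**Algorithm 1** (node $i$). Input: $\epsilon$ and a step size $\alpha$. Initialize $\hat a_i[0]=0$. For $t=1,\dots,T$:

1. Set $\hat S_i^t=\{j\ne i:\ |x_j^\top d_i^t|>C\epsilon/2\}$.
2. Set $r=d_i^t-(D^t)^\top\hat a_i[t-1]$.
3. Let $\hat\delta$ minimize $\|r-(Y^t)^\top\delta\|$ over vectors $\delta$ supported on $\hat S_i^t$.
4. Set $\hat a_i[t]=\hat a_i[t-1]+\hat\delta+\alpha D^t\big(r-(Y^t)^\top\hat\delta\big)$, and reset its $i$-th entry to zero.

When $|\hat S_i^t|\le s$, a frame costs $O(NC+Cs^2)$ operations per node.

## III. Dynamic Regret Analysis

We take the true network as the comparator and charge one unit for every frame in which the estimate is not exact. The dynamic regret and the Hamming path length of node $i$ are then

$$R_i[T]=\#\{0\le t\le T:\hat v_i[t]\ne v_i^t\},\qquad H_i[T]=\sum_{t=1}^T|S_i^t|.$$

The network follows an arbitrary fixed *schedule*, which the tracker does not know. The schedule specifies the initial edges. For each $t\ge1$, it also specifies which edges are deleted and which are *fresh*, meaning inserted or given a new weight. The initial edges count as fresh at $t=0$.

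Let $\theta\in\mathbb R^p$ collect $b_1,\dots,b_N$ and all fresh weights. "Almost surely" (a.s.) means for Lebesgue-almost every $\theta$. This covers every joint density, so the weights need not be independent, centered, stationary or small. Two assumptions are used.

- **A1.** *General position:* Any $C$ rows of $X$ are linearly independent.
- **A2.** *Spread changes:* In every frame, the fresh edges into any $C$ nodes have at least $C$ distinct sources.

A2 holds if the fresh edges contain disjoint directed cycles that cover all nodes. It also holds if every node has exactly $s\ge1$ fresh incoming and $s$ fresh outgoing edges. The same edges may be used in every frame. Some condition of this kind is needed, as Theorem 3(b) will show.

### A. Regret bound and sharp threshold

Define the *backlog* of node $i$ by

$$q_i^0=N-C,\qquad q_i^t=\max(q_i^{t-1},0)+|S_i^t|-C. \tag{4}$$

This is Lindley's recursion [16] for a queue in which unknowns arrive and $C$ of them are served per frame.

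**Theorem 1.** *Under A1 and A2, almost surely, the shortest-path tracker satisfies $\hat v_i[t]=v_i^t$ whenever $q_i^t<0$. Consequently,*

$$R_i[T]\le\frac{N+H_i[T]}{C}. \tag{5}$$

The proof uses two lemmas. To a vector $u\in\mathbb R^N$ associate the pair $(w,\beta)$ given by $w_i=1$, $w_j=-u_j$ for $j\neq i$, and $\beta=u_i$. Then

$$y_i^t-(Z_i^t)^\top u=(Y^t)^\top w-\beta x_i. \tag{6}$$

The true vector $v_i^t$ corresponds to $((M^t)^\top\mathsf e_i,b_i)$. The first lemma says that a false equation for node $i$ must combine the true equations of at least $C$ other nodes.

**Lemma 1.** *Under A1, the following hold for all $t$ on an open set of $\theta$ of full measure.*

*(a) $B$ and $M^t$ are invertible, and any $C$ rows of $Y^t$ are linearly independent.*

*(b) Suppose that $(Y^t)^\top w=\beta x_i$ and that $g=(G^t)^\top w$ has fewer than $C$ nonzero entries outside position $i$. Then $(w,\beta)=w_i\cdot((M^t)^\top\mathsf e_i,b_i)$.*

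*Proof.* The determinants in (a) are rational functions of $\theta$. They are nonzero when $B=I$ and all weights vanish, which proves (a).

For (b), substituting $Y^t=G^tBX$ gives

$$\sum_{k\ne i}g_kb_kx_k+(g_ib_i-\beta)x_i=0.$$

This relation involves at most $C$ rows of $X$, so all its coefficients vanish. Hence $w=g_i(M^t)^\top\mathsf e_i$ and $\beta=g_ib_i$. Comparing $i$-th entries gives $g_i=w_i$. ∎

A *run* of a sequence $u$ is a coordinate together with a maximal interval of frames on which that coordinate is constant. For an interval $\mathcal I$, let $n_u(\mathcal I)$ be the number of runs contained in $\mathcal I$. The second lemma says that a fit must spend $C$ free parameters for every frame in which it is wrong.

**Lemma 2.** *Under A1 and A2, almost surely, the following hold for all sequences $u$ and $h$.*

*(a) If $u$ is a fit and $\mathcal I$ is a maximal interval on which $u^t\ne v_i^t$, then $n_u(\mathcal I)\ge C|\mathcal I|$.*

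*(b) If $(Z_i^t)^\top h^t=0$ for all $t$ and $\mathcal I$ is a maximal interval on which $h^t\ne0$, then $n_h(\mathcal I)>C|\mathcal I|$.*

*Proof.* (a) There are finitely many choices of $\mathcal I$ and of the partition into runs, so fix one. Let $\xi\in\mathbb R^n$ list the values of the $n$ runs contained in $\mathcal I$. Every other run that meets $\mathcal I$ contains a frame adjacent to $\mathcal I$, where $u$ equals $v_i$. Fix one such frame for each of these runs. This expresses $(u^t)_{t\in\mathcal I}$ as a linear function of $\xi$ and of the parameters of node $i$ alone.

Consider the smooth map

$$\Phi(\theta,\xi)=\big(y_i^t-(Z_i^t)^\top u^t\big)_{t\in\mathcal I}\in\mathbb R^{C|\mathcal I|},$$

on the open set where Lemma 1 holds and $u^t\ne v_i^t$ for all $t\in\mathcal I$. We claim that its derivative is onto at every zero.

Fix a zero and a frame $t\in\mathcal I$. Write the block $\Phi_t$ in the form (6), and put $g=(G^t)^\top w$. By Lemma 1(b), there are $C$ nodes $k\ne i$ with $g_k\ne0$. Consider an edge from $j$ into such a node $k$ that is fresh at frame $t$. Its weight affects neither $u$ nor any earlier frame. The derivative of $Y^t$ with respect to this weight is $G^t\mathsf e_k(y_j^t)^\top$, so the derivative of $\Phi_t$ is

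$$g_k\,y_j^t. \tag{7}$$

By A2, at least $C$ distinct sources $j$ occur. By Lemma 1(a), the vectors (7) span $\mathbb R^C$. Choose $C$ weights that give a basis, and do this for every $t\in\mathcal I$. The corresponding square submatrix of the Jacobian is block triangular with invertible diagonal blocks. This proves the claim.

It follows that $\Phi^{-1}(0)$ is empty or a manifold of dimension $p+n-C|\mathcal I|$. If $n<C|\mathcal I|$, this dimension is less than $p$, and the projection to $\theta$ has measure zero.

(b) Apply the same argument to $\Phi_t=-(Z_i^t)^\top h^t$. This has the form of the right side of (6), with $w_i=0$, $w_j=-h_j^t$ and $\beta=h_i^t$. Since $h^t\ne0$, Lemma 1(b) again provides the $C$ nodes. The runs that leave $\mathcal I$ now have value zero, so $\Phi$ is linear in $\xi$, and $\xi\ne0$. Hence $(0,\xi)$ is a nonzero tangent vector of $\Phi^{-1}(0)$ that the projection to $\theta$ annihilates. If $n\le C|\mathcal I|$, the projection has rank less than $p$ everywhere. Its image has measure zero by Sard's theorem. ∎

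*Proof of Theorem 1.* Put $m^0=N$ and $m^t=|S_i^t|$ for $t\ge1$. Unrolling (4) gives

$$q_i^t=\max_{0\le a\le t}\ \sum_{\tau=a}^t(m^\tau-C). \tag{8}$$

Lemma 2 holds almost surely for all horizons $t\le T$ at once. Let $u$ minimize (3), and suppose that $u^t\ne v_i^t$. Let $\mathcal I=[a,t]$ be the maximal interval ending at $t$ on which $u$ is wrong.

Replacing $u$ by $v_i$ on $\mathcal I$ produces another fit. By minimality, $u$ makes no more changes than $v_i$ at the frames of $\mathcal I$. Every run contained in $\mathcal I$ begins with such a change or begins at frame 0. Thus Lemma 2(a) gives

$$C|\mathcal I|\le n_u(\mathcal I)\le\sum_{\tau=a}^t m^\tau,$$

and $q_i^t\ge0$ by (8). This proves the first statement.

For (5), let $Q^t=\max(q_i^t,0)$ and $Q^{-1}=0$. By (4),

$$Q^t-Q^{t-1}\le m^t-C\cdot\mathbf 1\{q_i^t\ge0\}.$$

Summing over $t$ shows that at most $(N+H_i[T])/C$ frames have $q_i^t\ge0$. ∎

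**Theorem 2.** *Assume A1 and A2, and suppose that exactly $s\ge1$ edges into node $i$ change in every frame $t\ge1$.*

*(a) If $T(C-s)>N-C$, then almost surely $v_i$ is the only $s$-slow fit, and $\hat v_i[T]=v_i^T$.*

*(b) If $T(C-s)\le N-C$, then almost surely some $s$-slow fit is wrong in every frame.*

*(c) Suppose that $T(C-s)<N-C$, the initial graph is complete, and no edge is deleted. Then every measurable estimator of $v_i^T$ is wrong almost surely, even if it knows the schedule.*

*Proof.* Every $s$-slow sequence $u$ satisfies

$$n_u(\mathcal I)\le s|\mathcal I|\ \text{ for }\mathcal I\ne[0,T],\qquad n_u([0,T])\le N+sT. \tag{9}$$

Indeed, if $0\notin\mathcal I$, each run contained in $\mathcal I$ begins with a change at a frame of $\mathcal I$. If $T\notin\mathcal I$, each such run is ended by a change just after a frame of $\mathcal I$.

(a) Here $s<C$ and $N+sT<C(T+1)$. By (9) and Lemma 2(a), an $s$-slow fit cannot be wrong on any interval. Also $q_i^T<0$ by (8), so Theorem 1 applies.

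(b) Suppose first that the inequality is strict. Let $s'=\min(s,C)$, and choose $s'$ elements of each $S_i^t$. The sequences that change only at these positions form a space of dimension $N+s'T>C(T+1)$. This space therefore contains some $h\ne0$ with $(Z_i^t)^\top h^t=0$ for all $t$.

If $h^t=0$ in some frame, then in a neighboring frame $h$ has at most $C$ nonzero entries, none in position $i$. It then vanishes there too, by Lemma 1(a). Hence $h^t\ne0$ for all $t$, and $v_i+h$ is the required fit.

Now suppose that equality holds. Then $T\ge1$ and $s<C<N$. Choose sets $J_t\not\ni i$ of size $s$ with $S_i^1\not\subseteq J_1$. For sequences that change only on these sets, the fitting equations form a square linear system. Its kernel is trivial by (9) and Lemma 2(b), so it has a solution $u$. By the choice of $J_1$, we have $u\ne v_i$. By (9) and Lemma 2(a), the only possible maximal interval on which $u$ is wrong is $[0,T]$.

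(c) Take $h$ from the strict case of (b). It exists at every $\theta$ covered by Lemma 1. For small $z$, replacing $v_i$ by $v_i+zh$ gives a model with the same schedule, invertible matrices $M^t$, and the same data.

The map from $\theta$ to the data is rational, so it has constant rank near almost every point. By the rank theorem, its fibers there are slices of a smooth coordinate chart. At every point of such a fiber, $v_i^T$ has a nonzero derivative along the fiber, because $h^T\ne0$. Each level set of $v_i^T$ therefore has measure zero within the fiber. An estimator is constant on each fiber, so Fubini's theorem completes the proof. ∎

**Remarks.** In the setting of (c) with $s=C$, every tracker errs in all $T+1$ frames, while (5) equals $T+N/C$. Thus the coefficient of $H_i[T]$ in (5) cannot be reduced. For $s<C$, the shortest-path tracker errs only when $t\le(N-C)/(C-s)$, which is optimal up to one frame. Its regret is then bounded in $T$, although the path length $H_i[T]$ grows linearly.

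### B. Intermittent changes

A2 requires all but $C-1$ nodes to change in every frame. We now allow nodes to be idle. Call an interval in $\{1,\dots,T\}$ an *epoch* if, for every set $U$ of $C$ nodes, it contains a frame $t$ with $\left|\bigcup_{k\in U}S_k^t\right|>s$.

**Theorem 3.** *Assume A1. Let the initial graph be arbitrary, let no edge be deleted, and let $|S_k^t|\le s<C$ for all $k,t$. The following hold almost surely.*

*(a) If there are $N-C+1$ disjoint epochs, then $v_i$ is the only $s$-slow fit, for every $i$.*

*(b) Suppose that $U\not\ni i$ is a set of $C$ nodes such that, for every $t$, the set $\bigcup_{k\in U\cup\{i\}}S_k^t$ has at most $s$ elements and does not contain $i$. Then $v_i$ is not the only $s$-slow fit.*

*Proof.* (a) Fix sets $J_t\not\ni i$ of size $s$. There are finitely many choices. Let $\mathcal K_t$ be the space of tuples $(w^0,\dots,w^t,\beta)$ such that $(Y^\tau)^\top w^\tau=\beta x_i$ for all $\tau\le t$, and each difference $\zeta^\tau=w^{\tau-1}-w^\tau$ is supported on $J_\tau$. Then $\dim\mathcal K_0=N-C+1$.

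Write $g^t=(G^t)^\top w^t$. By (2), extending an element of $\mathcal K_{t-1}$ to $\mathcal K_t$ amounts to solving

$$(Y^t)^\top\zeta^t=(Y^t)^\top(\Delta^t)^\top g^{t-1}. \tag{10}$$

There is at most one solution, by Lemma 1(a). Thus $\dim\mathcal K_t\le\dim\mathcal K_{t-1}$. Fix $B$ and all weights before frame $t$, which fixes $\mathcal K_{t-1}$. There are two cases.

*Case 1: some element has $g_k^{t-1}\ne0$ for a node $k$ that has a source $j\in S_k^t\setminus J_t$.* Consider the Gram determinant of the right side of (10) and the vectors $y_l^t$, $l\in J_t$. It is a rational function of $\Delta^t$. At $\Delta^t=z\,\mathsf e_k\mathsf e_j^\top$, the right side is $zg_k^{t-1}y_j^t$. Since $s+1\le C$, the determinant is nonzero there for small $z\ne0$. Hence, almost surely, this element has no extension and the dimension drops.

*Case 2: there is no such element.* Then $(\Delta^t)^\top g^{t-1}$ is always supported on $J_t$, so it equals $\zeta^t$. It follows that $w^t=(M^t)^\top g^{t-1}$, that is, $g^t=g^{t-1}$.

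If the dimension drops in each of the $N-C+1$ epochs, then $\mathcal K_T=0$, and no fit changes only on the sets $J_t$. Otherwise Case 2 holds throughout some epoch. For any such fit, $g^t$ is then constant on that epoch, and every node $k$ in its support has $S_k^t\subseteq J_t$ throughout. By the definition of an epoch, the support has fewer than $C$ elements. Lemma 1(b) shows that the fit is correct on that epoch.

It remains to propagate correctness in both directions. If $u^{t-1}=v_i^{t-1}$, then $g^{t-1}=\mathsf e_i$. The argument of Case 1, applied to $\mathsf e_i$, forces $S_i^t\subseteq J_t$ almost surely. Then (10) gives $u^t=v_i^t$.

If $u^t=v_i^t$, then $(Y^{t-1})^\top(\delta_i^t-\zeta^t)=0$. Given $Y^{t-1}$, the entries of $\delta_i^t$ on $S_i^t$ are free parameters. Lemma 1(a) therefore forces $S_i^t\subseteq J_t$ almost surely, and then $\zeta^t=\delta_i^t$. Thus $u^{t-1}=v_i^{t-1}$.

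(b) By A1, some $g\ne0$ supported on $U$ satisfies $X^\top Bg=x_i$. Put $w^t=(M^t)^\top(\mathsf e_i+zg)$ and $\beta=b_i+z$. Then $(Y^t)^\top w^t=\beta x_i$. At most $s$ entries of $w^t$ change per frame. Its $i$-th entry is constant, and it is nonzero for small $z$. Dividing by that entry gives an $s$-slow fit through (6). For $z\ne0$ it differs from $v_i$, because $\mathsf e_i+zg$ is not a multiple of $\mathsf e_i$. ∎

### C. Polynomial time and noise

Fix $\kappa\ge2$, and let $s,T\ge1$. Below, $c$ and $K$ denote positive constants that depend only on $\kappa$. The constant $c_0$ is chosen sufficiently small in terms of $\kappa$. We assume the following.

- **B1.** *Stable network with weak edges:* The absolute row and column sums of $A^t$ are at most $1-1/\kappa$. Also $|a_{kj}^t|\le c_0/s$ and $1\le|b_k|\le\kappa$.
- **B2.** *Sparse changes of comparable size:* Each row and column of $\Delta^t$ has at most $s$ nonzero entries. Their magnitudes lie in $[\epsilon,\kappa\epsilon]$, where $\epsilon\le c_0/s$.
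- **B3.** *Random input:* $X$ has independent standard Gaussian entries and is independent of the network. Also $s\log(NT)\le c_0C$.
- **B4.** *Bounded noise:* Each row of $E^t$ has norm at most $\sigma\sqrt C$, and $\|E^t\|\le\sigma\sqrt N$, where $\sigma\le c_0\epsilon$.

B1 allows the total influence on a node to be close to one, provided that it is shared among many edges.

The gradient step needs a quantitative form of excitation. Let $\mathcal F_t$ be generated by $X$, $B$, all the noise matrices, and $A^0,\dots,A^t$. Put $\nu=C/(s^2N)$ and $L=5\kappa^4s\epsilon\sqrt N$.

- **B5.** *Small, unpredictable changes:* For all $k\ne i$, we have $\Pr(S_k^t\not\subseteq S_i^t\mid\mathcal F_{t-1})\ge1/\kappa$. Given $\mathcal F_{t-1}$ and the support of $\Delta^t$, the nonzero entries of $\Delta^t$ have covariance matrix at least $(\epsilon^2/\kappa)I$. Finally, $\epsilon\le c_0\nu^{3/2}$.

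**Theorem 4.** *Under B1–B4, there is an event $\mathcal G$ of probability at least $1-e^{-cC/s}$ on which $\hat S_i^t=S_i^t$ for all $i,t$. Moreover:*

*(a) Suppose that $\sigma=0$, the schedule satisfies A2, and $\theta$ has a density. If $t(C-s)\ge N-C$, then almost surely on $\mathcal G$, the true sequence is the only fit of frames $0,\dots,t$ that changes only on the sets $\hat S_i^\tau$. It is therefore found by solving one linear system.*

*(b) Under B5, Algorithm 1 with $\alpha=1/L^2$ satisfies*

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\hat a_i[t]-a_i^t\|^2\big]\le(1-c\nu)^t+K\sigma^2/\epsilon^2.$$

*In particular,*

$$\sum_{t=0}^T\mathbb E\big[\mathbf 1_{\mathcal G}\|\hat a_i[t]-a_i^t\|^2\big]\le K\Big(\frac{s^2N}{C}+\frac{T\sigma^2}{\epsilon^2}\Big). \tag{11}$$

*Proof.* We use two standard facts.

- For jointly Gaussian centered variables with variances $1$ and $\tau^2$, the average of $C$ independent copies of their product deviates from its mean by more than $z$ with probability at most $2\exp(-c'C\min(z^2/\tau^2,z/\tau))$. Here $c'>0$ is absolute [17, Lemma 2.7.7 and Thm. 2.8.1].
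- For an $m\times n$ standard Gaussian matrix with $m\le n$, each of the bounds $\sigma_{\min}\ge\sqrt n-\sqrt m-z$ and $\sigma_{\max}\le\sqrt n+\sqrt m+z$ fails with probability at most $e^{-z^2/2}$ [18, Thm. II.13].

Let $\mathcal G_t\in\mathcal F_t$ be the event that $\|X\|\le3\sqrt N$ and that, in all frames $\tau\le t$:

1. the changed edges are detected correctly;
2. every submatrix of at most $s+1$ rows of $Y^\tau$ has smallest singular value at least $\sqrt C/8$.

Set $\mathcal G=\mathcal G_T$. To bound its probability, condition on the network.

*Detection.* By the Neumann series, the absolute row and column sums of $G^t$ are at most $\kappa$, and hence $\|G^t\|\le\kappa$. The entries of $G^t-I=G^tA^t$ are at most $\kappa c_0/s$ in magnitude. Moreover,

$$G^t-G^{t-1}=G^{t-1}\Delta^tG^t=\Delta^t+(G^{t-1}-I)\Delta^t+G^{t-1}\Delta^t(G^t-I).$$

Let $m$ be row $i$ of $(G^t-G^{t-1})B$. These identities and B2 give

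$$|m_j-\Delta_{ij}^tb_j|\le2\kappa^4c_0\epsilon\le\epsilon/8,\qquad \|m\|^2\le\|m\|_1\|m\|_\infty\le2\kappa^6s\epsilon^2.$$

The vector $d_i^t$ equals $X^\top m$ plus a noise term of norm at most $2\kappa\sigma\sqrt C$. By the first fact, $|x_j^\top X^\top m/C-m_j|\le\epsilon/8$ except with probability $2e^{-cC/s}$. By the second, $\|x_j\|\le2\sqrt C$ except with probability $e^{-C/8}$. When both bounds hold, B4 gives

$$|x_j^\top d_i^t/C-\Delta_{ij}^tb_j|\le3\epsilon/8.$$

Thus step 1 of Algorithm 1 decides correctly.

*Conditioning.* Since $\|M^t\|\le2$, all singular values of $G^tB$ are at least $1/2$. Any $s+1$ rows of $G^tBX$ can therefore be written as a square matrix with singular values at least $1/2$, times an $(s+1)\times C$ standard Gaussian matrix. Their smallest singular value is at least $\sqrt C/4$, except with probability $e^{-C/32}$. The noise changes it by at most $\kappa\sigma\sqrt{(s+1)C}\le\sqrt C/8$.

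Finally, $\|X\|\le3\sqrt N$ except with probability $e^{-N/2}$. There are at most $N^2T$ detection decisions and $(T+1)N^{s+1}$ submatrices. By B3, a union bound gives the stated probability.

*Part (a).* A1 holds almost surely. On $\mathcal G$, the true sequence solves the system. The difference of two solutions is $s$-slow, and $s\le C$. It vanishes by (9) and Lemma 2(b).

*Part (b).* Fix $t$, write $D=D^t$, and let $h=a_i^{t-1}-\hat a_i[t-1]$. Let $h^+$ be the next error, and let $\eta$ be row $i$ of $E^t-E^{t-1}$. Define

$$D_0=G^{t-1}(\Delta^tY^{t-1}+E^t-E^{t-1}).$$

When $\|X\|\le3\sqrt N$, we have $\|Y^\tau\|\le4\kappa^2\sqrt N$ for all $\tau$. Also $\|\Delta^t\|\le s\kappa\epsilon$. Hence (2) gives

$$\|D\|\le L,\qquad\|D_0\|\le L,\qquad\|D-D_0\|=\|G^{t-1}\Delta^tD\|\le\omega L,$$

where $\omega=8L/\sqrt C$. By B5, $\omega\le40\kappa^4c_0\nu$.

Let $P$ project onto the orthogonal complement of $\{y_j^t:j\in S_i^t\}$. Define $P_0$ in the same way from $\{y_j^{t-1}:j\in S_i^t\}$. On $\mathcal G_t$, step 3 of the algorithm is a linear map $\hat\delta=\Lambda r$ with $\|\Lambda\|\le8/\sqrt C$. By (2),

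$$r=(Y^t)^\top\delta_i^t+D^\top h+\eta.$$

Resetting entry $i$ cannot increase the error, so

$$\|h^+\|\le\|h-\alpha DP(D^\top h+\eta)\|+\omega\|h\|+16\sigma. \tag{12}$$

Expanding the square and using $\alpha\|D\|^2\le1$ gives

$$\|h-\alpha DP(D^\top h+\eta)\|^2\le\|h\|^2-\alpha\|PD^\top h\|^2+\alpha\|\eta\|^2. \tag{13}$$

We next compare $PD^\top h$ with $\psi=P_0D_0^\top h$. Since $\Lambda$ takes values supported on $S_i^t$,

$$P_0(I-P)=P_0(Y^t)^\top\Lambda=P_0D^\top\Lambda.$$

This matrix has norm at most $\omega$, so $\|\psi\|\le\|PD^\top h\|+2\omega L\|h\|$. Combining this with (12) and (13), on $\mathcal G_t$ we obtain

$$\|h^+\|\le\Big[(1+4\omega^2)\|h\|^2-\frac\alpha2\|\psi\|^2+\frac{\nu\sigma^2}{\epsilon^2}\Big]^{1/2}+\omega\|h\|+16\sigma. \tag{14}$$

The bracket is nonnegative on all of $\mathcal G_{t-1}$, because $\alpha\|\psi\|^2\le\|h\|^2$ there.

Put $g=(G^{t-1})^\top h$. Since $h_i=0$, we have $g_i=\sum_{k\ne i}a_{ki}^{t-1}g_k$. Therefore

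$$\|h\|^2\le4\|g\|^2\le8\sum_{k\ne i}g_k^2.$$

Given $\mathcal F_{t-1}$ and the support of $\Delta^t$, the vector $\psi$ is a constant plus $\sum_{k,j}\Delta_{kj}^tg_kP_0y_j^{t-1}$. On $\mathcal G_{t-1}$, we have $\|P_0y_j^{t-1}\|^2\ge C/64$ for every $j\notin S_i^t$. A second moment is at least the trace of the covariance matrix, so B5 yields

$$\mathbb E\big[\|\psi\|^2\mid\mathcal F_{t-1}\big]\ge\frac{\epsilon^2C}{64\kappa^2}\sum_{k\ne i}g_k^2\ge\frac{\epsilon^2C}{512\kappa^2}\|h\|^2.$$

Thus $\frac\alpha2\mathbb E[\|\psi\|^2\mid\mathcal F_{t-1}]\ge\mu\|h\|^2$ on $\mathcal G_{t-1}$, where $\mu=\nu/(25600\kappa^{10})$. Choose $c_0$ so that $\omega\le\mu/8$.

Let $\rho_t=\mathbb E[\mathbf 1_{\mathcal G_t}\|\hat a_i[t]-a_i^t\|^2]$. Square (14) using $(a+b)^2\le(1+\mu/4)a^2+(5/\mu)b^2$. Bound $\mathbf 1_{\mathcal G_t}$ by $\mathbf 1_{\mathcal G_{t-1}}$ and take expectations. This gives

$$\rho_t\le(1-\mu/2)\rho_{t-1}+K\nu\sigma^2/\epsilon^2+K\sigma^2/\nu.$$

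Since $\epsilon\le\nu$, the last term is absorbed by the preceding one. Iterating from $\rho_0\le1$ and using $\mathcal G\subseteq\mathcal G_t$ proves (b). ∎

**Remarks.** By Theorem 2(c), the acquisition time in (a) cannot be improved in general. Without noise, the right side of (11) does not grow over the horizons allowed by B3, which are exponentially long in $C/s$. The bound in [5] applies to a different loss and to general bounded data with strongly convex losses. It is proportional to a path length and does not control the distance to the true network.

## IV. Examples

The following examples are direct consequences of the theorems. No simulations are reported.

*Two contagions.* Let the graph be complete. In every frame, reweight the edges of an unknown Hamiltonian cycle, which may differ from frame to frame. With $C=2$, Theorem 2 shows that $N$ frames determine all $N^2$ initial coefficients and every change. If the network stood still, no number of frames would suffice.

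*The dimensions used in [5].* Let $N=10$ and $C=5$, and assume A1 and A2. The number of frames $T+1$ needed for uniqueness is as follows.

| Changes per node and frame | 1 | 2 | 3 | 4 | 5 or more |
|---|---|---|---|---|---|
| Frames needed | 3 | 3 | 4 | 7 | never unique |

Suppose that $s=1$, the backlog is negative, and then the whole adjacency matrix is redrawn in one frame. The backlog takes the values $4,0,-4$. The tracker is exact again two frames later, without being told of the break.

*Rare activity.* In each frame, let each node independently, with probability $\pi>0$, redraw $s$ uniformly chosen incoming edges. Take $C=s+1<N$. Two given nodes are both active and use different source sets with probability at least $\pi^2/2$. By a union bound over pairs, a block of $\lceil4\pi^{-2}\ln N\rceil$ frames is an epoch with probability at least $1/2$. Theorem 3 gives exact identification after $O(\pi^{-2}N\log N)$ frames in expectation.

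*An instance of Theorem 4.* Let $N$ be large. Draw the initial weights uniformly from $[0,1/(2N)]$ and the $b_k$ uniformly from $[1,2]$. In each frame, move every edge of a Hamiltonian cycle toward the midpoint of the weight range, by an independent uniform amount in $[\epsilon,2\epsilon]$. For small enough $\epsilon$, assumptions A2, B1, B2 and B5 hold with $s=1$ and $\kappa=12$. This complete network is recovered exactly in polynomial time from $O(\log(NT))$ Gaussian contagions.

## V. Conclusion

For a dynamic SEM with a fixed input, the number of contagions needed for exact tracking is set by the rate of change. With spread changes, $C$ contagions support any constant number of changes per node from $1$ to $C-1$, for networks of any size and density. Recovery occurs in the first frame in which the equations outnumber the unknowns, and bursts of changes are absorbed as in a queue.

The sharp threshold is a noise-free statement, and the tracker that attains it is combinatorial. The polynomial-time guarantee costs a logarithmic factor in $C$ and assumes weak individual edges. The noise guarantee also assumes small changes and noise below the size of a change. Whether $C=s+1$ can be attained in polynomial time remains open.
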